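# Distributed inference under covariate shift: the exact minimax efficiency of $R$ rounds for sparse Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariate distributions differ across machines, averaging debiased convoluted rank regression estimators is valid but inefficient. We determine how much of this loss a fixed number $R$ of communication rounds can repair. Suppose that the local covariance matrices agree up to a known factor $\kappa$, and let $\theta=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$. Given accurate pilot estimators, $R$ rounds of vector messages recover at least the fraction $\tanh^2(R\theta)$ of the pooled efficiency for every coefficient. For a coefficient named in advance they recover $\tanh^2(2R\theta)$. No moment of the errors is needed. We then prove that both constants are exactly minimax among all protocols, relative to the pooled information bound. This holds for Gaussian designs with $s$-sparse coefficients and covariance rows, any known error density with finite Fisher information, many machines and sufficiently large local samples. The total communication may be as large as $o(ps)$ bits for the first constant, where the dimension $p$ may exceed the total sample size, and $o(s^2)$ bits for the second.

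**Keywords:** Communication lower bound, convoluted rank regression, covariate shift, debiased estimator, minimax efficiency

**Mathematics Subject Classification (2020):** 62J05, 62C20, 68Q11

## 1 Introduction

Data held at different sites seldom come from one population. Even when the sites share a regression model, their covariates usually have different distributions, so that each site is informative in different directions. An efficient analysis weights the sites by their information matrices, which are expensive to transmit in high dimensions. This paper asks how much precision must be lost when only short messages can be sent.

Rank regression is attractive for such data because it tolerates heavy-tailed errors at little cost in efficiency (Wang et al., 2020). Zhou et al. (2024) smoothed its loss to obtain convoluted rank regression (CRR), and Cai et al. (2025) developed debiased inference for it. Distributed CRR procedures follow either the averaging approach of Lee et al. (2017) and Battey et al. (2018) or the surrogate loss approach of Jordan et al. (2019); for the latter see Zhang, Zhu and Yang (2026).

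Our starting point is the work of Zhang, Guo and Yang, hereafter ZGY. They allow $M$ machines to have different covariance matrices $\Sigma_1,\dots,\Sigma_M$. Their heterogeneity-aware averaging debiased estimator (HADE) has asymptotic covariance $\tau^2M^{-1}\sum_k\Sigma_k^{-1}$, where $\tau^2$ depends on the loss and the error law. Optimal matrix weights would give the smaller *pooled covariance* $\tau^2\bar\Sigma^{-1}$, where $\bar\Sigma=M^{-1}\sum_k\Sigma_k$. This leaves open whether a better one-shot method exists, and how much further rounds can gain.

Pooled efficiency is attainable when whole information matrices are sent (Lin and Zeng, 2010; Liu et al., 2015). The factor $4\kappa/(1+\kappa)^2$ for using wrong weights is classical (Tukey, 1948), but it describes particular estimators. The communication lower bounds of Duchi et al. (2014) and Braverman et al. (2016) concern rates of convergence and do not rule out efficiency once each machine may send a $p$-vector. The closest earlier lower bounds are those of Arjevani and Shamir (2015) for distributed optimization. They treat several rounds under a span restriction on the algorithm, and a single round without that restriction. They ask for unrestricted bounds for several rounds. We prove such a bound for statistical inference, with the exact constant.

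Throughout, $R\ge1$ and $\kappa>1$ are fixed. Our contributions are as follows.

- Firstly, we construct a multi-round debiased estimator. Under conditions on pilot estimators, its efficiency relative to the pooled covariance is at least $\tanh^2(R\theta)$ for every linear contrast.

- Secondly, we show that for a coefficient named in advance, $R$ rounds achieve $\tanh^2(2R\theta)$.

- Thirdly, we prove lower bounds for arbitrary protocols. They assume sparse Gaussian designs, finite Fisher information, and an even or diverging number of machines. The budgets are $o(ps)$ bits for all coefficients and $o(s^2)$ bits for a named coefficient.

- Lastly, the bounds coincide when $M\to\infty$, the local samples are large, the budget allows vector messages, and the score is adapted to the error density. In this regime plain averaging is a minimax one-shot rule for reporting all coefficients, and naming the target exactly doubles the value of each round.

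Sections 2 and 3 present the two estimators, and Section 4 gives the minimax theory. Section 5 evaluates the constants and Section 6 concludes. All proofs are in Appendix A.

**Notations:** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. The $j$-th coordinate vector is $e_j$. Let $\Psi(x)=\mathbb P\{|N(0,1)|>x\}$ and $\Psi(z_{\alpha/2})=\alpha$. Put $\mu=(\kappa+1)/2$ and $\nu=(\kappa-1)/2$, so that
$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \cosh\theta=\frac\mu\nu,\qquad \sinh\theta=\frac{\sqrt\kappa}{\nu}.$$
Limits are taken as the local sample size $n\to\infty$. The error density and the score are fixed, while $p,s,M$ and the model parameters may depend on $n$. Constants $C$ may change from line to line.

## 2 Inference based on multi-round debiased estimator

Machine $k=1,\dots,M$ holds $n$ independent observations from
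$$Y_i^{(k)}=X_i^{(k)\top}\beta^*+\epsilon_i^{(k)},\qquad \mathbb EX_i^{(k)}=0,\qquad \operatorname{Var}X_i^{(k)}=\Sigma_k .$$
The machines are independent. The errors have a common density $f$ and are independent of the covariates. Let $N=Mn$.

CRR applies the loss $L_h(u)=\int|u-v|h^{-1}K(v/h)\,dv$ to differences of residuals. Its pairwise score is $H(y,y')=L_h'(y-y')$. We allow a general score $H$, since the proofs are the same.

Each machine uses $n_0$ pilot observations to estimate $\beta^*$, $\Sigma_k$ and the constants $a,\tau$ of (A1) below. Call the estimates $\hat\beta_k,\hat\Sigma_k,\hat a_k,\hat\tau_k$. From the other $n_1=n-n_0$ observations it computes
$$\tilde\beta_k=\hat\beta_k+\frac{(2\hat a_k\hat\Sigma_k)^{-1}}{n_1(n_1-1)}\sum_{i\ne i'}H(\hat\epsilon_i^{(k)},\hat\epsilon_{i'}^{(k)})\,(X_i^{(k)}-X_{i'}^{(k)}),\tag{2.1}$$
where $\hat\epsilon_i^{(k)}=Y_i^{(k)}-X_i^{(k)\top}\hat\beta_k$. This is a split-sample form of the debiased estimator of Cai et al. (2025).

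We make the following assumptions.

- (A1) $H$ is antisymmetric and bounded, with a bounded Lipschitz gradient. With $\bar H(y)=\mathbb EH(y,\epsilon_2)$, the constants $a=\mathbb E\,\partial_1H(\epsilon_1,\epsilon_2)$ and $\tau^2=\mathbb E\bar H(\epsilon_1)^2/a^2$ are positive.

- (A2) $\mathbb E(u^\top X_1^{(k)})^4\le C$ for all $k$ and all unit vectors $u$. There is a matrix $\Sigma_0$, with eigenvalues bounded away from $0$ and $\infty$, such that $\Sigma_0\preceq\Sigma_k\preceq\kappa\Sigma_0$ for all $k$.

- (A3) The center has a matrix $\hat\Sigma_0$ depending only on pilot data, and $n_0=o(n)$. The matrices $\hat\Sigma_0,\dots,\hat\Sigma_M$ are symmetric. With probability tending to one, simultaneously in $k$,
$$\|\hat\beta_k-\beta^*\|_2\le r_1,\qquad \|\hat\Sigma_0-\Sigma_0\|_2+\|\hat\Sigma_k-\Sigma_k\|_2+|\hat a_k-a|+|\hat\tau_k-\tau|\le r_2,$$
where $r_1\le r_2\to0$ and $\sqrt N r_1r_2\to0$.

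For CRR, (A1) holds for every $f$ and every $h>0$ when $K$ is a symmetric Lipschitz density with a finite first moment and $K(0)>0$. The reference $\Sigma_0$ may be a multiple of the identity. It may also be a multiple of $\Sigma_1$, in the spirit of the one-step estimator of ZGY. In that case $\kappa$ measures only the shift between machines. Proposition 2.1 verifies (A3) in a high-dimensional model.

---

**Algorithm 1** Multi-round debiased estimator (MDE)

1. In round 1, machine $k$ sends $\tilde\beta_k$. The center sets $\beta^{(1)}=M^{-1}\sum_k\tilde\beta_k$.
2. In round $r+1$, for $r=1,\dots,R-1$, machine $k$ receives $\beta^{(r)}$ and sends $\hat\Sigma_k(\tilde\beta_k-\beta^{(r)})$. The center sets
$$\beta^{(r+1)}=\beta^{(r)}+\frac{\hat\Sigma_0^{-1}}{\lambda_rM}\sum_{k=1}^M\hat\Sigma_k(\tilde\beta_k-\beta^{(r)}),\qquad \lambda_r=\mu-\nu\cos\frac{r\pi}R .$$
3. The output is $\tilde\beta_{\mathrm{mde}}^{R}=\beta^{(R)}$.

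---

For $R=1$ this is a split-sample HADE. The later steps form a Chebyshev iteration (Golub and Varga, 1961). The step sizes come from the polynomials of the second kind, rather than the usual first kind. Define
$$P_R(x)=\prod_{r=1}^{R-1}\Big(1-\frac x{\lambda_r}\Big),\qquad P=P_R(\Sigma_0^{-1}\bar\Sigma),$$
$$V_R=\bar\Sigma^{-1}+P\Big(\frac1M\sum_{k=1}^M\Sigma_k^{-1}-\bar\Sigma^{-1}\Big)P^\top .$$

**Theorem 2.1.** *Under (A1)–(A3), for every sequence of unit vectors $u$,*
$$\frac{\sqrt N\,u^\top(\tilde\beta^R_{\mathrm{mde}}-\beta^*)}{\tau(u^\top V_Ru)^{1/2}}\ \xrightarrow{d}\ N(0,1),\qquad\text{and}\qquad \bar\Sigma^{-1}\preceq V_R\preceq\coth^2(R\theta)\,\bar\Sigma^{-1}.$$

Standard errors need no matrix transmission either. We convey covariance information through random draws, an idea also used by Chang et al. (2023). Each machine draws $Q$ independent $N(0,\hat\tau_k^2\hat\Sigma_k^{-1})$ vectors. Algorithm 1 is run in parallel with each draw in place of $\tilde\beta_k$. Let $\hat\sigma_j^2$ be $M$ times the mean square of the $j$-th coordinates of the $Q$ outputs.

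**Corollary 2.1.** *Assume (A1)–(A3) and let $Q\to\infty$, however slowly. For every sequence of indices $j$, we have $\hat\sigma_j^2/\{\tau^2(V_R)_{jj}\}\to1$ in probability. Hence $\tilde\beta^R_{\mathrm{mde},j}\pm z_{\alpha/2}\hat\sigma_j/\sqrt N$ covers $\beta_j^*$ with probability tending to $1-\alpha$.*

For $1\le s\le p$, let $\Theta(s)$ be the class of models in which

- $X_i^{(k)}\sim N(0,\Sigma_k)$ and $I\preceq\Sigma_k\preceq\kappa I$;
- every row of every $\Sigma_k$ has at most $s$ nonzero entries;
- $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le1$.

The choice $s=p$ imposes no sparsity.

**Proposition 2.1.** *Assume (A1) and $Ms^3\log^2(Np)=o(n)$. There are pilot estimators such that (A2) and (A3) hold, with $\hat\Sigma_0=\Sigma_0=I$, along every sequence of models in $\Theta(s)$.*

## 3 Inference based on targeted debiased estimator

Suppose that one coefficient $\beta_j^*$ is of interest, and that $j$ and $\hat\Sigma_0^{-1}e_j$ are announced before round 1. The machines can then iterate from $e_j$ and from the data at the same time. This device is familiar in the numerical evaluation of bilinear forms (Golub and Meurant, 2010). Let
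$$A=\hat\Sigma_0^{-1}\frac1M\sum_k\hat\Sigma_k,\qquad z=\frac1M\sum_k\tilde\beta_k,\qquad y=\hat\Sigma_0^{-1}\frac1M\sum_k\hat\Sigma_k\tilde\beta_k .$$

---

**Algorithm 2** Targeted debiased estimator (TDE)

1. In round 1, machine $k$ sends $\tilde\beta_k$, $\hat\Sigma_k\tilde\beta_k$ and $\hat\Sigma_k\hat\Sigma_0^{-1}e_j$. The center obtains $z$, $y$ and $A^\top e_j$.
2. In each later round, machine $k$ multiplies three broadcast vectors by $\hat\Sigma_k$. After round $r$ the center has $A^{r-1}z$, $A^{r-1}y$ and $(A^\top)^re_j$.
3. Inner products of the stored vectors give $e_j^\top A^lz$ and $e_j^\top A^ly$ for $0\le l\le2R-1$. With the polynomial $P^\dagger(x)=\{1-P_{2R}(x)\}/x$, the output is
$$\tilde\beta_{\mathrm{tde},j}=e_j^\top\{P_{2R}(A)z+P^\dagger(A)y\}.$$

---

**Theorem 3.1.** *The $R$-round TDE equals the $j$-th coordinate of the $2R$-round MDE. Under (A1)–(A3), $\sqrt N(\tilde\beta_{\mathrm{tde},j}-\beta_j^*)$ is therefore asymptotically centered normal, with variance at most $\tau^2\coth^2(2R\theta)(\bar\Sigma^{-1})_{jj}$.*

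Running Algorithm 2 on the Gaussian draws gives the interval of Corollary 2.1, with $2R$ in place of $R$.

## 4 Minimax efficiency among all protocols

An *$(R,B)$-protocol* has $R$ rounds. In each round, all machines simultaneously publish bit strings of predetermined lengths. A string may be any measurable function of the sender's data, a common random seed and all strings from earlier rounds. The total length over machines and rounds is at most $B$. The estimator $\hat\beta$ is any function of the seed and the strings. Broadcasts from a center without data are therefore free, and computation is unrestricted.

Assume that $f$ is absolutely continuous, with Fisher information $I_f=\int f'^2/f<\infty$. Protocols may depend on $f,\kappa$ and $s$. For $c>0$, define
$$\mathcal R_{\mathrm{all}}(c)=\inf_{(R,B)\text{-protocols}}\ \sup_{\Theta(s)}\ \max_{1\le j\le p}\ \mathbb P\Big\{\sqrt N|\hat\beta_j-\beta_j^*|>c\sqrt{(\bar\Sigma^{-1})_{jj}}\Big\}.$$
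Define $\mathcal R_{\mathrm{one}}(c)$ in the same way with $j=1$ only. An asymptotically normal estimator with efficiency $e$ relative to the pooled information bound has limiting error probability $\Psi(c\sqrt{I_fe})$.

**Theorem 4.1** (Lower bound). *Let $s\to\infty$. Fix an integer $m\ge1$, and suppose that $M$ is a multiple of $2m$ or that $M\to\infty$. Define $\theta_m$ by $\coth\theta_m=(2m-1)\sqrt\kappa$, and let*
$$\mathrm{eff}_m(D)=\tanh(D\theta)\tanh(D\theta+\theta_m).$$

*(i) If $B=o(ps)$, then $\liminf\mathcal R_{\mathrm{all}}(c)\ge\Psi\big(c\sqrt{I_f\,\mathrm{eff}_m(R)}\big)$.*

*(ii) If $B=o(s^2)$, then $\liminf\mathcal R_{\mathrm{one}}(c)\ge\Psi\big(c\sqrt{I_f\,\mathrm{eff}_m(2R)}\big)$.*

*Both bounds hold even if each machine knows its own $\Sigma_k$ exactly.*

No relation between $n$ and $p$ is needed here. Since $\theta_1=\theta/2$, the constant in (i) is already below $\tanh^2\{(R+\tfrac12)\theta\}$ for two machines. As $m\to\infty$ the gap closes, which gives our main result.

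**Theorem 4.2** (Exact minimax efficiency). *Let $M\to\infty$ and $Ms^3\log^2(Np)=o(n)$. Let $C_R$ be a sufficiently large constant depending only on $R$.*

*(i) If $C_RMp\log(Np)\le B=o(ps)$, then*
$$\mathcal R_{\mathrm{all}}(c)\to\Psi\big(c\sqrt{I_f}\,\tanh(R\theta)\big).$$

*(ii) If $C_RMp\log(Np)\le B=o(s^2)$, then*
$$\mathcal R_{\mathrm{one}}(c)\to\Psi\big(c\sqrt{I_f}\,\tanh(2R\theta)\big).$$

*(iii) If $B\ge C_RMps\log(Np)$, then both risks tend to $\Psi(c\sqrt{I_f})$, already for $R=1$.*

Thus, once vectors can be sent, additional bits give no first-order minimax gain as long as $B=o(ps)$. Part (iii) shows that this threshold is sharp up to the factor $M\log(Np)$.

Part (i) covers $p\gg N$, for example $M\asymp n^{0.1}$, $s\asymp n^{0.2}$ and $\log p\asymp n^{0.05}$. The range in (ii) requires $s^2\gg Mp\log(Np)$, and hence $p\ll n$. It includes dense models of growing dimension.

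**Corollary 4.1.** *In the setting of Theorem 4.2(i), suppose that a protocol reports an interval for each coefficient. Suppose that, uniformly over $\Theta(s)$ and $j$, the coverage is at least $1-\alpha-o(1)$ and the half-length is at most $c\{(\bar\Sigma^{-1})_{jj}/N\}^{1/2}$ with probability $1-o(1)$. Then*
$$c\ge z_{\alpha/2}\coth(R\theta)/\sqrt{I_f}.$$

**Remark 1.** Relative to the pooled information bound, the variance bound for the MDE is the product of $\tau^2I_f$ and $\coth^2(R\theta)$. The first factor comes from the choice of score and is present on a single machine too. The second is the unavoidable price of communication. The limits in Theorem 4.2 are approached with scores for which $\tau^2I_f\to1$. The CRR score has this property for normal errors as $h\to\infty$, and for logistic errors as $h\to0$. In these limits $\tau^2$ becomes the least squares and the Wilcoxon variance, respectively.

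## 5 Numerical illustration

Table 1 evaluates the formulas above; it is not a simulation. One round gives $\tanh^2\theta=4\kappa/(1+\kappa)^2$. For large $\kappa$, reaching 95% efficiency takes about $1.09\sqrt\kappa$ rounds for all coefficients, and half as many for a named one.

Table 1: The efficiency $\tanh^2(R\theta)$ and the rounds needed to reach 95%.

| $\kappa$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R=8$ | Rounds, all coefficients | Rounds, named coefficient |
|---|---|---|---|---|---|---|---|
| 4 | 0.640 | 0.952 | 0.995 | 0.999 | 1.000 | 2 | 1 |
| 10 | 0.331 | 0.747 | 0.924 | 0.979 | 1.000 | 4 | 2 |
| 100 | 0.039 | 0.145 | 0.290 | 0.443 | 0.851 | 11 | 6 |

## 6 Conclusions and discussions

In the regimes of Theorem 4.2, the minimax efficiency of $R$ rounds under covariate shift is $\tanh^2(R\theta)$ for all coefficients and $\tanh^2(2R\theta)$ for a named one. Simple linear recursions applied to local debiased estimators attain both values.

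Some questions remain. The lower bound needs the row sparsity of the covariance matrices to grow, so it does not apply under the bounded row condition of ZGY. Some growth is necessary, since by Theorem 4.2(iii) very sparse matrices can simply be sent. For a fixed even $M$ our bounds leave the gap $\theta_m$, and for a fixed odd $M$ we give no lower bound. The efficiency at budgets of exact order $ps$ is also open.

## A Technical proofs

### A.1 Proofs for Sections 2 and 3

*Proof of Theorem 2.1.* Condition on the pilot data and work on the event in (A3). Let
$$\tilde\beta_{\mathrm{pool}}=\Big(\sum_k\hat\Sigma_k\Big)^{-1}\sum_k\hat\Sigma_k\tilde\beta_k .$$
With $A$ as in Section 3, the recursion reads $\beta^{(r+1)}-\tilde\beta_{\mathrm{pool}}=(I-A/\lambda_r)(\beta^{(r)}-\tilde\beta_{\mathrm{pool}})$. Hence
$$\tilde\beta^R_{\mathrm{mde}}=P_R(A)\beta^{(1)}+\{I-P_R(A)\}\tilde\beta_{\mathrm{pool}}=\frac1M\sum_k\hat W_k\tilde\beta_k .\tag{A.1}$$
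Here $M^{-1}\sum_k\hat W_k=I$ exactly, and $\max_k\|\hat W_k-W_k\|_2\le Cr_2$ for the bounded matrices
$$W_k=P+(I-P)\bar\Sigma^{-1}\Sigma_k.$$
Multiplying out gives $M^{-1}\sum_kW_k\Sigma_k^{-1}W_k^\top=V_R$.

*The matrix inequalities.* Operator convexity of the inverse gives $V_R\succeq\bar\Sigma^{-1}$. For the upper bound, a congruence by $\Sigma_0^{1/2}$ reduces to $\Sigma_0=I$. Since $1/x\le(\kappa+1-x)/\kappa$ on $[1,\kappa]$,
$$\frac1M\sum_k\Sigma_k^{-1}\preceq\frac{(\kappa+1)I-\bar\Sigma}\kappa .$$
It follows that
$$V_R\preceq\bar\Sigma^{-1}\big\{I+P_R(\bar\Sigma)^2(\bar\Sigma-I)(\kappa I-\bar\Sigma)/\kappa\big\}.$$
Let $U_{R-1}$ be the Chebyshev polynomial of the second kind. Comparing zeros and values at $0$ shows that $P_R(x)=U_{R-1}\{(\mu-x)/\nu\}/U_{R-1}(\cosh\theta)$. For $x=\mu-\nu\cos\phi\in[1,\kappa]$, we get
$$P_R(x)^2\,\frac{(x-1)(\kappa-x)}\kappa=\Big(\frac{\sin R\phi}{\sin\phi}\cdot\frac{\sinh\theta}{\sinh R\theta}\Big)^2\frac{\nu^2\sin^2\phi}\kappa=\frac{\sin^2R\phi}{\sinh^2R\theta}.$$
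The upper bound follows from $1+1/\sinh^2=\coth^2$.

*Asymptotic normality.* Put $\delta_k=\hat\beta_k-\beta^*$ and
$$u_k=\hat W_k^\top u,\qquad \hat g_k=(2\hat a_k\hat\Sigma_k)^{-1}u_k,\qquad g_k=(2a\Sigma_k)^{-1}W_k^\top u .$$
Then $\|\hat g_k-g_k\|_2\le Cr_2$. Dropping machine superscripts, define $\mathrm{rem}_k$ by
$$u_k^\top(\tilde\beta_k-\beta^*)=\frac2{n_1}\sum_i\bar H(\epsilon_i)\,g_k^\top X_i+\mathrm{rem}_k .\tag{A.2}$$
Antisymmetry gives $\mathbb E\,\partial_2H(\epsilon_1,\epsilon_2)=-a$. A Taylor expansion and the independence of errors and covariates then give
$$\mathbb E\,H(\hat\epsilon_1,\hat\epsilon_2)\,\hat g_k^\top(X_1-X_2)=-2a\,\hat g_k^\top\Sigma_k\delta_k+O(r_1^2)=-u_k^\top\delta_k+O(r_1r_2).$$
Thus $|\mathbb E\,\mathrm{rem}_k|\le Cr_1r_2$.

The kernel in the last display differs from $H(\epsilon_1,\epsilon_2)g_k^\top(X_1-X_2)$ by $O(r_2)$ in $L^2$. The sum in (A.2) is the Hájek projection of the U-statistic with the latter kernel. Hoeffding's variance formula therefore yields $\operatorname{Var}(\mathrm{rem}_k)\le C(r_2^2/n+n^{-2})$. The remainders are independent across machines, so
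$$\mathbb E\Big(\frac{\sqrt N}M\sum_k\mathrm{rem}_k\Big)^2\le C(Nr_1^2r_2^2+r_2^2+n^{-1})\to0 .$$

Finally, $\sqrt N$ times the average of the leading terms in (A.2) has variance $(n/n_1)\tau^2u^\top V_Ru$, which is bounded away from zero. The variables $\bar H(\epsilon_i)g_k^\top X_i$ are independent and centered, with bounded fourth moments. Lyapunov's theorem completes the proof. $\square$

With $P=0$, the same argument shows that $\tilde\beta_{\mathrm{pool}}$ has asymptotic covariance $\tau^2\bar\Sigma^{-1}$.

*Proof of Corollary 2.1.* By (A.1), given the pilots, $\hat\sigma_j^2$ is distributed as $\{\tau^2(V_R)_{jj}+O(r_2)\}\chi_Q^2/Q$. Apply Slutsky's lemma. $\square$

*Proof of Proposition 2.1.* Assumption (A2) is immediate. Choose $n_0=o(n)$ with $\sqrt Ns^{3/2}\log(Np)=o(n_0)$. Put $\rho=C\{\log(Np)/n_0\}^{1/2}$ with $C$ large, so that $s\rho\to0$. On the pilot sample of machine $k$, let
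$$S_k=\frac1{n_0}\sum_iX_iX_i^\top,\qquad \hat\gamma_k=\frac{\sum_iX_i\arctan Y_i}{\sum_i(1+Y_i^2)^{-1}} .$$
Stein's identity gives $\mathbb E(X\arctan Y)=\mathbb E\{(1+Y^2)^{-1}\}\Sigma_k\beta^*$, and the scalar factor is bounded away from zero on $\Theta(s)$. By Bernstein's inequality and a union bound, with probability tending to one, all entries of
$$S_k-\Sigma_k,\qquad(S_k-\Sigma_k)\beta^*,\qquad\hat\gamma_k-\Sigma_k\beta^*\qquad(k=1,\dots,M)$$
are at most $\rho$ in absolute value.

Let $\hat\Sigma_k$ be $S_k$ hard-thresholded at $2\rho$ (Bickel and Levina, 2008). On the above event its support lies in that of $\Sigma_k$, and $\|\hat\Sigma_k-\Sigma_k\|_2\le3s\rho$.

Let $\hat\beta_k$ minimize $\|\beta\|_1$ subject to $\|S_k\beta-\hat\gamma_k\|_\infty\le2\rho$ (Candès and Tao, 2007). Since $\beta^*$ is feasible, $\|\delta_k\|_1\le2\sqrt s\|\delta_k\|_2$. Therefore
$$(1-4s\rho)\|\delta_k\|_2^2\le\delta_k^\top S_k\delta_k\le8\rho\sqrt s\,\|\delta_k\|_2 ,$$
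so $\|\delta_k\|_2$ and $(\delta_k^\top S_k\delta_k)^{1/2}$ are $O(\sqrt s\rho)$.

Estimate $a$ and $a^2\tau^2$ by U-statistics of the pilot residuals, with kernels $\partial_1H(y_1,y_2)$ and $H(y_1,y_2)H(y_1,y_3)$. These kernels are bounded and Lipschitz. Replacing residuals by errors changes the statistics by $O\{(\delta_k^\top S_k\delta_k)^{1/2}\}$. Hoeffding's inequality bounds the remaining deviations by $\rho$ on all machines, with probability tending to one. Thus (A3) holds with $r_1=C\sqrt s\rho$ and $r_2=Cs\rho$. $\square$

*Proof of Theorem 3.1.* Apply (A.1) with $2R$ in place of $R$, noting that $\beta^{(1)}=z$ and $\tilde\beta_{\mathrm{pool}}=A^{-1}y$. The polynomials $P_{2R}$ and $P^\dagger$ have degree at most $2R-1$, so the center can evaluate the output. Theorem 2.1 gives the rest. $\square$

### A.2 Proof of the lower bound

We place the target coefficient at the root of a tree and put useful information at the leaves. To use that information, a protocol must carry it through random rotations held alternately by different machines. The alternating chain is inspired by Arjevani and Shamir (2015). The round-by-round argument follows the pattern of pointer chasing (Nisan and Wigderson, 1993).

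*Proof of Theorem 4.1.* Let $D=R$ in case (i) and $D=2R$ in case (ii). Divide the machines into $2m$ teams of asymptotically equal size, with a common covariance matrix within each team. Treating each team as one machine only enlarges the class of protocols. So we take $k=1,\dots,2m$, with sample sizes $N_k$ such that $N_k/N\to1/(2m)$.

**Step 1: a design on a tree.** Split the $2m$ machines into two groups of $m$. The tree $\mathbb T$ has a root $o$ and two arms. Each arm is a path of $D-1$ edges from the root, followed by $m$ leaf edges attached to the end of the path.

Along each arm, the $D$ levels of edges are assigned alternately to the two groups. The two arms start with different groups. A path edge is *owned* by every machine of its group. The $m$ leaf edges of an arm are owned by the $m$ machines of their group, one each. The edges owned by machine $k$ then form a matching. It covers every non-leaf node and exactly one leaf, which we call $\ell_k$.

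Define symmetric matrices $A_k$, indexed by the nodes, by
$$x^\top A_kx=\sum_{\{v,v'\}\text{ owned by }k}(\mu x_v^2-2\nu x_vx_{v'}+\mu x_{v'}^2)+\kappa\sum_{\text{leaves }\ell\ne\ell_k}x_\ell^2 .$$
Their eigenvalues are $1$ and $\kappa$. Let $\mathcal E(x)$ be the average over $k$ of the first sum, and let $\bar A$ be the average of the $A_k$.

Minimizing over one level at a time, from the leaves to the root, gives for $t\ge0$
$$\min_{x_o=1}\Big\{\mathcal E(x)+\frac t{2m}\sum_{\text{leaves }\ell}x_\ell^2\Big\}=F^{\circ D}(t),\qquad F(t)=\mu-\frac{\nu^2}{\mu+t}=\frac{\kappa+\mu t}{\mu+t}.$$
Here $F^{\circ D}$ is the $D$-fold iterate. Since $\tanh\theta=\sqrt\kappa/\mu$, the addition formulas give
$$F(\sqrt\kappa\tanh u)=\sqrt\kappa\tanh(u+\theta),\qquad F(\sqrt\kappa\coth u)=\sqrt\kappa\coth(u+\theta).$$
From now on, $x$ denotes the minimizer for $t=0$. Taking $t=0$ and $t=(2m-1)\kappa$ yields
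$$\mathcal E(x)=\sqrt\kappa\tanh(D\theta),\qquad 1/(\bar A^{-1})_{oo}=\sqrt\kappa\coth(D\theta+\theta_m).\tag{A.3}$$

**Step 2: random rotations.** Let $|\mathbb T|$ be the number of nodes and put $d=\lfloor s/|\mathbb T|\rfloor$. Let $b=\lfloor p/(|\mathbb T|d)\rfloor$ in case (i) and $b=1$ in case (ii), and set $q=bd$. In both cases
$$d\to\infty,\qquad B=o(qd).\tag{A.4}$$
Let $\mathbb G=SO(d)^b$, viewed as a group of block-diagonal $q\times q$ matrices. Give each edge an independent Haar element of $\mathbb G$, called its *link*. Put $G_o=I$. If $v$ is joined to its parent $v'$ by the link $O$, put $G_v=OG_{v'}$. Let $G=\operatorname{diag}(G_v)$.

Assign $q$ coordinates to each node, with the first $q$ going to the root, and set
$$\Sigma_k=G(A_k\otimes I_q)G^\top .$$
Unused coordinates have identity covariance and zero coefficients. The matrix $\Sigma_k$ depends only on the links that machine $k$ owns. It has at most $d+1\le s$ nonzero entries per row. For $j\le q$, the number $(\bar\Sigma^{-1})_{jj}$ depends on neither $j$ nor the links, and it tends to $(\bar A^{-1})_{oo}$.

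In case (i), let $J$ be uniform on $\{1,\dots,q\}$ and independent of the links. In case (ii), let $J=1$. Define
$$\beta_t=tN^{-1/2}\,(x_vG_ve_J)_{v\in\mathbb T},\qquad t\in\mathbb R .$$
This vector is $s$-sparse, its $J$-th coordinate is $t/\sqrt N$, and its norm is $|t|\|x\|_2/\sqrt N$. For each fixed $t$, the model therefore lies in $\Theta(s)$ for large $n$. Let $\mathbb P_t$ be the joint law of the seed $\omega$, the links, $J$ and the data when $\beta^*=\beta_t$. Let $T$ denote all published strings.

**Step 3: local asymptotic normality.** Work under $\mathbb P_0$, where $Y_i=\epsilon_i$, and put $\psi=-f'/f$. On machine $k$, write $X_i=\Sigma_k^{1/2}Z_i$ with $Z_i$ standard normal. Let $(\pi_i)$ be the unit vector proportional to $(\psi(Y_i))$, or a fixed unit vector if the latter vanishes. Set $\xi_k=\sum_i\pi_iZ_i$, with node blocks $\xi_{k,v}$.

The $\xi_k$ are independent standard normal vectors. They are independent of the links, the responses and the residuals $Z_i-\pi_i\xi_k$. We add the responses and these residuals to the seed. Under $\mathbb P_0$, a message of machine $k$ is then a function of the enlarged seed, earlier messages, $\xi_k$ and its own links. This description already lets the machine know $\Sigma_k$.

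Define
$$S=\Big(\frac{I_f}{2m}\Big)^{1/2}\sum_k\sum_v(A_k^{1/2}x)_v\;e_J^\top G_v^\top\xi_{k,v}.$$
The variables $e_J^\top G_v^\top\xi_{k,v}$ are independent standard normals. For a centered normal variable $V$, write $\Lambda_t(V)=\exp\{tV-t^2\operatorname{Var}(V)/2\}$.

Whatever the links and $J$, we have $X_i^\top\beta_t=tN^{-1/2}\zeta_i$, where the $\zeta_i$ on machine $k$ are independent $N(0,x^\top A_kx)$ variables. Since $I_f<\infty$, the regression of $Y_i$ on $\zeta_i$ is differentiable in quadratic mean, with score $\zeta_i\psi(Y_i)$. Also $N^{-1}\sum_i\psi(Y_i)^2\to I_f/(2m)$ in probability on each machine. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the likelihood ratio of $\mathbb P_t$ to $\mathbb P_0$ is $\Lambda_t(S)+o_p(1)$. The variable $\Lambda_t(S)$ has mean one and a law not depending on $n$. Hence
$$\|\mathbb P_t-\Lambda_t(S)\,\mathbb P_0\|_{\mathrm{TV}}\to0\quad\text{for each }t.\tag{A.5}$$

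For a leaf $\ell$, let $S_\ell$ collect the terms of $S$ with $v=\ell$ and $\ell_k\ne\ell$. Let $S_0$ collect the terms that belong to no $S_\ell$. These $2m+1$ normal variables are independent, and $\operatorname{Var}S_0=I_f\mathcal E(x)$. The next lemma, proved in Section A.3, says that the protocol cannot use the $S_\ell$.

**Lemma A.1.** *Fix $t$ and a leaf $\ell$. Let $V$ be the sum of $S_0$ and any subcollection of the $S_{\ell'}$ with $\ell'\ne\ell$. Then*
$$\sup_{|g|\le1}\big|\mathbb E_0\big[g(\omega,T,J)\,\Lambda_t(V)\{\Lambda_t(S_\ell)-1\}\big]\big|\to0 .$$

**Step 4: conclusion.** We have $\Lambda_t(V)\Lambda_t(S_\ell)=\Lambda_t(V+S_\ell)$. Apply Lemma A.1 to one leaf at a time and use (A.5). It follows that the laws of $(\omega,T,J)$ under $\mathbb P_t$ and under $\Lambda_t(S_0)\mathbb P_0$ differ by $o(1)$ in total variation.

Give $t$ the prior $N(0,\varsigma^2)$. By dominated convergence, the total variation error is still $o(1)$ after averaging over $t$. The prior probability that $\|\beta_t\|_2>1$ tends to zero.

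In the family $\Lambda_t(S_0)\mathbb P_0$, the posterior of $t$ given all the variables is normal with precision $I_f\mathcal E(x)+\varsigma^{-2}$. Among intervals of a given length, the one centered at the posterior mean has the largest posterior probability. Apply this to the estimator $\sqrt N\hat\beta_J$ of $t$. For any sequence of protocols, the limit inferior of the maximal risk is at least
$$\Psi\Big(c\sqrt{(\bar A^{-1})_{oo}\{I_f\mathcal E(x)+\varsigma^{-2}\}}\Big).$$
Let $\varsigma\to\infty$ and use (A.3). $\square$

### A.3 Proof of Lemma A.1

Let $\mathcal W$ denote the quadratic Wasserstein distance, for the Euclidean or Frobenius norm. We use one result from geometry. On a compact connected Riemannian manifold with Ricci curvature at least $\varrho>0$, every law $\pi$ satisfies $\mathcal W^2(\pi,\mathrm{vol})\le2\,\mathrm{KL}(\pi\|\mathrm{vol})/\varrho$ for the geodesic distance and normalized volume (Otto and Villani, 2000). The group $SO(d)$ with the Frobenius metric has Ricci curvature $(d-2)/4$ (Meckes, 2019, Chapter 5), and so does $\mathbb G$. Geodesic distance dominates Frobenius distance. Thus, for $d\ge4$ and every law $\pi$ on $\mathbb G$,
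$$\mathcal W^2(\pi,\mathrm{Haar})\le16\,\mathrm{KL}(\pi\|\mathrm{Haar})/d .\tag{A.6}$$

Let $\gamma=N(0,I_q)$, and write $\mathcal L(\cdot\mid\mathcal G)$ for a conditional law. For a random vector $w\in\mathbb R^q$, put
$$\Delta(w\mid\mathcal G)=\big\{q^{-1}\mathbb E\,\mathcal W^2(\mathcal L(w\mid\mathcal G),\gamma)\big\}^{1/2}.$$
By convexity of $\mathcal W^2$, this quantity is nondecreasing in $\mathcal G$.

**Lemma A.2.** *Let $\mathcal G\subset\mathcal H$ be $\sigma$-fields, and let $w$ be square integrable and $\mathcal H$-measurable. Suppose that $U\in\mathbb G$ satisfies $\mathcal L(U\mid\mathcal H)=\mathcal L(U\mid\mathcal G)$ and $\mathbb E\,\mathcal W^2(\mathcal L(U\mid\mathcal G),\mathrm{Haar})\le q\eta^2$. Then*
$$\Delta(Uw\mid\mathcal H)\le\Delta(w\mid\mathcal G)+\eta+\sqrt{2/d}.$$

*Proof.* Condition on $\mathcal G$. For $v\in\mathbb R^q$, let $\varphi(v)=\mathcal W(\mathcal L(Uv\mid\mathcal G),\gamma)$. This function is 1-Lipschitz, and $\mathcal W(\mathcal L(Uw\mid\mathcal H),\gamma)=\varphi(w)$. Hence
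$$\{\mathbb E(\varphi(w)^2\mid\mathcal G)\}^{1/2}\le\mathcal W(\mathcal L(w\mid\mathcal G),\gamma)+\|\varphi\|_{L^2(\gamma)} .$$
Couple $U$ optimally with a Haar matrix $U'$. Then
$$\varphi(v)\le\{\mathbb E(\|(U-U')v\|_2^2\mid\mathcal G)\}^{1/2}+\mathcal W(\mathcal L(U'v),\gamma).$$
The $L^2(\gamma)$ norm of the first term equals $\mathcal W(\mathcal L(U\mid\mathcal G),\mathrm{Haar})$.

For the second term, the blocks of $U'v$ have independent uniform directions, so only their lengths need to be transported. Its squared $L^2(\gamma)$ norm is therefore at most $2b\operatorname{Var}(\chi_d)\le2q/d$. Minkowski's inequality finishes the proof. $\square$

*Proof of Lemma A.1.* All probabilities refer to $\mathbb P_0$. Let $O_1,\dots,O_D$ be the links on the path from the root to $\ell$. Let $O_{D+1}$ denote the tuple $(\xi_{k,\ell}:\ell_k\ne\ell)$. Call these $D+1$ variables *items*. A machine *holds* the links it owns, and it holds $O_{D+1}$ if $\ell_k\ne\ell$. By construction, no machine holds two consecutive items.

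Let $\mathcal C$ be generated by the enlarged seed, the other links and all other components of the $\xi_k$. The items, $\mathcal C$ and $J$ are mutually independent. The variable $S_\ell$ is a fixed multiple of
$$\zeta=e_J^\top O_1^\top\cdots O_D^\top w_0,\qquad w_0=(2m-1)^{-1/2}\sum_{k:\ell_k\ne\ell}\xi_{k,\ell}\sim\gamma .$$

**Step 1: preliminary announcements.** We first make $V$ almost known. Grouping its terms by the point at which they leave the path gives
$$V=e_J^\top\big(c_0+O_1^\top(c_1+O_2^\top(c_2+\dots+O_D^\top c_D))\big),$$
where the $c_l$ are $\mathcal C$-measurable and $\mathbb E\|c_l\|_2^2\le Cq$.

Let $[\cdot]$ denote rounding to the grid $d^{-1/2}\mathbb Z^q$, and set $y_D=c_D$. Before round 1, for $l=D,D-1,\dots,D-R+1$ in turn, let a holder of $O_l$ announce $[O_l^\top y_l]$, and put $y_{l-1}=c_{l-1}+[O_l^\top y_l]$. Call these announcements $T_0$. They serve only for conditioning and do not alter the protocol. They do not involve $O_{D+1}$. In case (ii) they do not involve $O_1,\dots,O_R$ either.

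Let $\hat V$ be obtained from $V$ by replacing the inner expression that starts with $c_{D-R}$ by $y_{D-R}$. The accumulated rounding error has norm at most $R\sqrt{q/d}$. It enters $\hat V$ through an inner product with an independent unit vector whose second moment matrix is $I/q$. This vector is $e_J$ in case (i) and $O_R\cdots O_1e_1$ in case (ii). Thus
$$\mathbb E(V-\hat V)^2\le R^2/d .\tag{A.7}$$

An integer-valued variable $Z$ has entropy at most $1+\mathbb E|Z|$. Hence $(T_0,T)$ has entropy at most $B'=B+Cq\sqrt d$. By (A.4),
$$\eta^2:=16B'/(qd)\to0 .$$

For a set $\mathcal I$ of item indices, let $\mathcal F_r(\mathcal I)$ be generated by $\mathcal C$, $T_0$, the messages of rounds $1,\dots,r$, and all items *outside* $\mathcal I$. A link $O_l$ is independent of $\mathcal C$ and the other items. Its mutual information with $\mathcal F_R(l)$ is therefore at most $B'$. By (A.6), for $l\le D$ and every $\sigma$-field $\mathcal G\subset\mathcal F_R(l)$,
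$$\mathbb E\,\mathcal W^2(\mathcal L(O_l\mid\mathcal G),\mathrm{Haar})\le q\eta^2 .\tag{A.8}$$
The same bound holds for $O_l^\top$.

We also use the rectangle property of protocols. Take two disjoint sets of items such that no machine holds an item from both, and fix $\mathcal C$ and the remaining items. Each value of a sequence of announcements and messages is then taken on a product set. So the two sets of items remain conditionally independent. Moreover, a further message from a machine holding no item of the second set leaves the conditional law of that set unchanged.

**Step 2: one link per round.** Let $w_r=O_{D+1-r}^\top w_{r-1}$. We claim that
$$\Delta\big(w_r\mid\mathcal F_r(D+1-r)\big)\le r\big(\eta+\sqrt{2/d}\big),\qquad0\le r\le R.\tag{A.9}$$
For $r=0$ this holds because $T_0$ does not involve $O_{D+1}$.

For $r\ge1$, put $l=D+1-r$. Let $\mathcal G$ be generated by $\mathcal F_{r-1}(l,l+1)$ and the round-$r$ messages of the holders of $O_l$. Adding $O_{l+1}$ to $\mathcal G$ determines all other round-$r$ messages, and so generates $\mathcal H=\mathcal F_r(l)$. The rectangle property gives $\mathcal L(O_l\mid\mathcal H)=\mathcal L(O_l\mid\mathcal G)$ and
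$$\Delta(w_{r-1}\mid\mathcal G)=\Delta\big(w_{r-1}\mid\mathcal F_{r-1}(l,l+1)\big)\le\Delta\big(w_{r-1}\mid\mathcal F_{r-1}(l+1)\big).$$
Lemma A.2 and (A.8) complete the induction.

Let $\mathcal H^*$ be generated by $\mathcal F_R(D-R+1)$ and $J$. The variables $\omega,T,J$ and $\hat V$ are $\mathcal H^*$-measurable. We next show that
$$\mathbb E\,\mathcal W^2\big(\mathcal L(\zeta\mid\mathcal H^*),N(0,1)\big)\to0 .\tag{A.10}$$
In case (i), $\zeta=e_J^\top w_R$ with $J$ uniform and independent. The squared Wasserstein distance between two laws is at least the sum of the squared distances between their coordinate marginals. So (A.10) follows from (A.9) with $r=R$.

**Step 3: meeting in the middle in case (ii).** Now $q=d$ and $D=2R$. Put $v_1=\sqrt d\,O_1e_1$ and $v_{r+1}=O_{r+1}v_r$. Since $O_1$ is independent of $\mathcal F_0(1)$, we have $\Delta(v_1\mid\mathcal F_0(1))\le\sqrt{2/d}$. The induction of Step 2, run away from the root, gives $\Delta(v_R\mid\mathcal F_{R-1}(R))\to0$.

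Write $v=v_R$, $w=w_{R-1}$ and $O=O_{R+1}$. With the Frobenius inner product,
$$\zeta=\sqrt d\,\langle O,\Xi\rangle,\qquad\Xi=wv^\top/d,\qquad\mathbb E\|\Xi\|_F^2=1 .$$
Let $\mathcal F=\mathcal F_{R-1}(R,R+1,R+2)$. Let $\mathcal G$ be generated by $\mathcal F$ and the round-$R$ messages of the holders of $O$. Adding $O_R$ and $O_{R+2}$ to $\mathcal G$ generates $\mathcal H^*$. By the rectangle property, $O$ is independent of $\mathcal H^*$ given $\mathcal G$, and $\mathcal L(\Xi\mid\mathcal G)=\mathcal L(\Xi\mid\mathcal F)$. Monotonicity of $\Delta$ and the two inductions give
$$\Delta(w\mid\mathcal F)\to0,\qquad\Delta\big(v\mid\mathcal F\vee\sigma(w)\big)\to0 .\tag{A.11}$$

Let $\Gamma=\mathbb E(\Xi\otimes\Xi\mid\mathcal F)$, an operator on $\mathbb R^{d\times d}$. Let $\Pi$ be its spectral projection onto the eigenvalues above $1/(\eta d^2)$, and let $\Pi^\perp=I-\Pi$. Since $\mathbb E\operatorname{tr}\Gamma=1$, we have $\mathbb E\operatorname{rank}\Pi\le\eta d^2$. We claim that
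$$\mathbb E\|\Pi\,\Xi\|_F^2\to0 .\tag{A.12}$$

To see this, first use (A.11) to replace $v$ by a standard normal vector $v'$ independent of $(\mathcal F,w)$. Since $\|v\|_2^2=d$, the conditional optimal transport cost is at most $2d$. The mean squared change in $\Xi$ is therefore at most
$$\Delta^2\big(v\mid\mathcal F\vee\sigma(w)\big)+2\,\mathbb E\big|\|w\|_2^2/d-1\big|\to0 .$$
Next replace $w$ by a standard normal vector $w'$ independent of $(\mathcal F,v')$. This costs $\Delta^2(w\mid\mathcal F)\to0$. Finally,
$$\mathbb E\|\Pi(w'v'^\top/d)\|_F^2=\mathbb E\operatorname{rank}\Pi/d^2\le\eta,$$
which proves (A.12).

Given $\mathcal G$, couple $O$ optimally with a Haar matrix $O'$, with the pair $(O,O')$ conditionally independent of $\mathcal H^*$. Then $O'$ is independent of $\mathcal H^*$, and $d\,\mathbb E\langle O',Y\rangle^2=\|Y\|_F^2$ for every fixed matrix $Y$. By (A.8) and the definition of $\Pi$,
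$$d\,\mathbb E\langle O-O',\Pi^\perp\Xi\rangle^2\le d\cdot\frac{d\eta^2}{\eta d^2}=\eta .\tag{A.13}$$
Together with (A.12), this gives $d\,\mathbb E\langle O,\Pi^\perp\Xi\rangle^2\to1$.

The projection $\Pi$ commutes with $\Gamma$, and $O$ and $\Xi$ are independent given $\mathcal G$. The cross term in $\mathbb E\zeta^2$ therefore vanishes:
$$1=\mathbb E\zeta^2=d\,\mathbb E\langle O,\Pi\,\Xi\rangle^2+d\,\mathbb E\langle O,\Pi^\perp\Xi\rangle^2 .$$
Hence $d\,\mathbb E\langle O,\Pi\,\Xi\rangle^2\to0$. Combining this with (A.12) and (A.13), we obtain
$$\mathbb E\big(\zeta-\sqrt d\langle O',\Xi\rangle\big)^2\to0 .$$
Given $\mathcal H^*$, the variable $\sqrt d\langle O',\Xi\rangle$ is distributed as $\|w\|_2$ times one coordinate of a uniform unit vector. Replacing $\|w\|_2$ by an independent $\chi_d$ variable gives a standard normal variable, at mean squared cost at most $2/d$. This proves (A.10) in case (ii).

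**Step 4: conclusion.** Truncate the exponentials $\Lambda_t(V)$ and $\Lambda_t(S_\ell)$ at a common level. This gives $h_1(V)$ and $h_2(\zeta)$ for bounded Lipschitz functions $h_1,h_2$. Consider
$$\mathbb E\big[g(\omega,T,J)\,h_1(V)\{h_2(\zeta)-\mathbb Eh_2(\zeta)\}\big].$$
Replace $V$ by $\hat V$ using (A.7), and then condition on $\mathcal H^*$. By (A.10), the expression tends to zero uniformly over $|g|\le1$. The truncation error is bounded in terms of the law of $(V,\zeta)$, which does not depend on $n$, and it vanishes as the level grows. $\square$

### A.4 Proofs of Theorem 4.2 and Corollary 4.1

*Proof of Theorem 4.2.* In (i) and (ii), the budget conditions force $s\to\infty$. The lower bounds follow from Theorem 4.1 on letting $m\to\infty$. In (iii), take $\Sigma_k=I$ and $\beta_t=te_1/\sqrt N$. Local asymptotic normality and the normal prior used in Step 4 of Section A.2 give the classical bound $\Psi(c\sqrt{I_f})$, even with access to all data.

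For the upper bounds, take a smooth compactly supported function $g$ close to $\psi$ in $L^2(f)$, and put $H(y,y')=g(y)-g(y')$. Then (A1) holds, and integration by parts gives
$$\tau^2=\frac{\operatorname{Var}g(\epsilon)}{\{\mathbb E\,g(\epsilon)\psi(\epsilon)\}^2}.$$
This tends to $1/I_f$ as $g\to\psi$.

Use the pilots of Proposition 2.1 with the MDE in (i) and the TDE in (ii). In (iii), use $\tilde\beta_{\mathrm{pool}}$: each machine sends $\tilde\beta_k$ and the positions and values of the nonzero entries of $\hat\Sigma_k$. With probability tending to one, every machine has at most $ps$ such entries. Theorems 2.1 and 3.1, and the observation after the proof of Theorem 2.1, hold along every sequence of models and indices. The three maximal risks therefore have limit superior at most
$$\Psi\{c\tanh(R\theta)/\tau\},\qquad\Psi\{c\tanh(2R\theta)/\tau\},\qquad\Psi(c/\tau).$$

It remains to encode the messages. Since $H$ is bounded, $\max_k\|\tilde\beta_k\|_2=O_p(M\sqrt p)$, and the same bound holds for all transmitted vectors. Clip each number to $[-(Np)^2,(Np)^2]$ and round it to a multiple of $(Np)^{-4}$. This takes $O(\log(Np))$ bits per number, and with probability tending to one no clipping occurs.

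Each procedure uses a bounded number of averages, inner products and multiplications by matrices of bounded spectral norm. In (iii) it also inverts one well-conditioned matrix. Rounding thus changes the output by $O_p\{Mp^{3/2}(Np)^{-4}\}=o_p(N^{-1/2})$, and the stated budgets suffice. Letting $g\to\psi$ completes the proof. $\square$

*Proof of Corollary 4.1.* The midpoints of the intervals show that $\limsup\mathcal R_{\mathrm{all}}(c)\le\alpha$. Apply Theorem 4.2(i). $\square$

## References

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *Advances in Neural Information Processing Systems* 28.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics* 46.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

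Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC*.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2025). Statistical inference for high-dimensional convoluted rank regression. arXiv:2405.14652.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35.

Chang, C., Bu, Z. and Long, Q. (2023). CEDAR: communication efficient distributed analysis for regressions. *Biometrics* 79.

Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Golub, G. H. and Meurant, G. (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

Golub, G. H. and Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3.

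Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association* 114.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research* 18.

Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* 97.

Liu, D., Liu, R. Y. and Xie, M. (2015). Multivariate meta-analysis of heterogeneous studies using only summary statistics: efficiency and robustness. *Journal of the American Statistical Association* 110.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173.

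Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics* 19.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *Journal of the American Statistical Association* 115.

Zhang, W., Zhu, L. and Yang, S. (2026). Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhang, X., Guo, X. and Yang, B. Distributed inference for high-dimensional convoluted rank regression. Manuscript.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *Journal of the American Statistical Association* 119.
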